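\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{tikz}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[]{Multi-Stage Contract Design with Unknown Convex Self-Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note asks whether a monopolist must know a naive consumer's self-control cost in order to exploit it. \citet{MNO19}, henceforth MNO, show that when this cost is convex the optimal contract is a compromising contract. It contains a bait that the consumer expects to choose, a very tempting decoy, and the product that he actually buys. The prices leave him indifferent among the three, so a small error about his cost function can send him to the bait or to the decoy. Asking him does not help, because all naive consumers hold the same belief about themselves.

We let the monopolist divide the consumer's choice into $n$ stages. Contracts are deterministic, the consumer is fully naive, and at each stage he is tempted by the offers to which he expects the available branches to lead. His utility and temptation values are known, while his convex cost function is not. We assume that the bait is not the most efficient alternative in terms of utility, and that the decoy is not the most efficient in terms of temptation. We measure the price of ignorance by minimax regret, the smallest worst-case shortfall from the profit of an informed monopolist.

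Our main result is that, if the bait has arbitrarily close variants, minimax regret is \emph{exactly} $E/n$ for all large $n$, where $E$ is the range of excess temptation. One contract therefore comes arbitrarily close to the informed profit for all convex cost functions at once. The contract makes the decoy more tempting at each stage, and it reads the marginal cost of self-control from the consumer's choice among the variants. We also show that the variants are necessary. Without them, and in particular with finitely many alternatives, regret stays bounded away from zero however many stages are used. With $N+1$ evenly spaced levels of excess temptation it is of order $1/n+1/\sqrt N$.

The preferences come from \citet{GP01}, \citet{FL06} and \citet{NT10}, and \citet{MNO20} derive compromising contracts under limited willpower. Earlier work screens consumers by what they believe or know about themselves when they sign \citep{ES06,EMS07,G15}. In particular, \citet{EM06} obtain perfect discrimination among sophisticated consumers by adding tempting items to menus. Our consumers all rank contracts in the same way, so this channel is closed. Multi-stage mechanisms have been used to extract surplus from frame-dependent buyers by \citet{OS23}, who also employ decoys. \citet{AZZ26} and \citet{ZZ26} use compound lotteries to extract nearly all surplus from non-expected-utility buyers whose preferences are unknown. Our monopolist has neither frames nor lotteries, and learns from the compromise effect itself.

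\section{Model}

Alternatives belong to a compact metric space $X$, which may be finite. The utility $u$, the temptation value $v$ and the production cost $c$ are continuous on $X$. An offer $(x,p)$ yields profit $p-c(x)$ if it is chosen. Its utility and temptation values are $U(x,p)=u(x)-p$ and $V(x,p)=v(x)-p$. From a finite menu in which the highest temptation value is $\bar V$, the consumer picks an offer maximizing
\begin{equation}\label{eq:choice}
U(x,p)-\varphi\big(\bar V-V(x,p)\big).
\end{equation}
The monopolist knows only that $\varphi\in\mathcal F_l$, where $l\ge0$ is given. Here $\mathcal F_l$ is the set of convex, continuous, strictly increasing functions on $\mathbb R^+$ with $\varphi(0)=0$ and $\varphi(b)\ge lb$. The set $\mathcal F_0$ is the whole class considered by MNO. We write $\gamma=1/(1+l)$.

As in MNO, excess temptation $e=v-u$ has a unique minimizer $y^*$ and a unique maximizer $z^*$, and $u-c$ and $v-c$ have unique maximizers $x^u$ and $x^v$. \emph{Throughout, we assume that $x^u\ne y^*$ and $x^v\ne z^*$.} Let
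\[
t(x)=e(x)-e(y^*),\qquad E=e(z^*)-e(y^*)>0.
\]
By compactness we can fix $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\begin{aligned}
t(x)<\kappa&\ \Longrightarrow\ u(x)-c(x)\le u(x^u)-c(x^u)-\kappa,\\
t(x)>E-\kappa&\ \Longrightarrow\ v(x)-c(x)\le v(x^v)-c(x^v)-\kappa.
\end{aligned}
\end{equation}
In particular $t(x^u)\ge\kappa$, $t(x^v)\le E-\kappa$ and $\kappa\le E$.

An \textit{$n$-stage contract} is a finite decision tree with an offer at each leaf and at most $n$ decisions along each path. The monopolist commits to the tree and the consumer sees all of it. Only the offer at the leaf he reaches is produced and paid for. The branches at each node are listed in an order chosen by the monopolist, and every tie goes to the branch listed first.

Like the naifs of \citet{OR99}, the consumer always believes that his future choices will maximize $U$. The \textit{plan} at a node is the offer with which he expects to end. At a leaf it is the offer at that leaf. At a decision node it is the $U$-best of the plans of the branches. He accepts the contract if the plan at the root has $U\ge0$. This does not depend on $\varphi$, and we consider only accepted contracts. At a decision node, his \textit{menu} consists of the plans of the branches, and he actually chooses from it according to (\ref{eq:choice}). For $n=1$ this is the model of MNO.

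Let $\pi(C,\varphi)$ be the profit from contract $C$. Let $\Pi(\varphi)$ be its supremum over contracts with any number of stages. The \textit{loss} of $C$ on $\varphi$ is $\Pi(\varphi)-\pi(C,\varphi)$. Following the regret approach to pricing of \citet{BS08}, we study
\[
R_n=\inf_{C\text{ an $n$-stage contract}}\ \sup_{\varphi\in\mathcal F_l}\ \big[\Pi(\varphi)-\pi(C,\varphi)\big].
\]

\subsection{Solving for the Optimal Contract When the Cost Function Is Known}

We begin with a change of variables. The \textit{level} of an offer is $r=V(x,p)-e(y^*)$, and we write the offer as $[x,r]$. Its \textit{markup} $p-u(x)$ equals $t(x)-r$. Its profit equals $S(x)-r$, where $S(x)=v(x)-c(x)-e(y^*)$. In a menu whose top level is $A$, the \textit{gap} of the offer is $b=A-r$. Define
\[
\Phi(b)=b+\varphi(b),\qquad G=\Phi^{-1},\qquad \rho(t)=G(E)-G(E-t).
\]
The function $G$ is concave and strictly increasing, with slope at most $\gamma$. All derivatives below are right derivatives.

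Expression (\ref{eq:choice}) equals $A-t(x)-\Phi(b)$. Thus the consumer minimizes the \textit{score} $t(x)+\Phi(b)$. An offer at the top level has score at most $E$, so the chosen offer satisfies
\begin{equation}\label{eq:gap}
b\le G\big(E-t(x)\big).
\end{equation}

\textsc{Slack:} Call $\sigma=r-\rho(t(x))$ the \textit{slack} of $[x,r]$. We show that the slack of the plan starts out nonnegative and never falls. The plan at the root has markup at most zero, so $r\ge t\ge\rho(t)\ge0$ there.

Now take a node on the consumer's path. Let $t,r,b,\sigma$ describe its plan, and let $t',r',b',\sigma'$ describe the offer he chooses, which becomes the next plan. The chosen offer has weakly lower $U$, so (\ref{eq:choice}) requires $b'\le b$. Its markup is weakly higher, and therefore
\begin{equation}\label{eq:mono}
t'-t\ \ge\ r'-r\ =\ b-b'\ \ge\ 0 .
\end{equation}
In particular, every plan on the path has a nonnegative level. Put $D=\Phi(b)$ and $D'=\Phi(b')$. Comparing the two scores gives $D-D'\ge t'-t$, and (\ref{eq:gap}) gives $D'\le E-t'$. Since $G$ is increasing and concave,
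\begin{equation}\label{eq:slack}
\begin{aligned}
\sigma'-\sigma&=\big[G(D)-G(D')\big]-\big[G(E-t)-G(E-t')\big]\\
&\ge\int_0^{D-D'}\big[G'(D'+\xi)-G'(E-t'+\xi)\big]\,d\xi\ \ge\ 0 .
\end{aligned}
\end{equation}

\textsc{Compromising Contract:} A sale of $x$ with slack $\sigma$ earns $S(x)-\rho(t(x))-\sigma$, and we have just seen that $\sigma\ge0$. Zero slack is achieved by the single menu
\[
[x,\rho(t(x))],\qquad [y^*,0],\qquad [z^*,G(E)],
\]
in which all three scores equal $E$. This is the compromising contract of MNO. An informed monopolist thus gains nothing from additional stages, and
\begin{equation}\label{eq:Pi}
\Pi(\varphi)=\max_{x\in X}\ \big[S(x)-\rho(t(x))\big].
\end{equation}
We will use three consequences, which hold for every contract and every $\varphi$.
\begin{enumerate}
\item[(a)] The loss is at least the slack of any plan on the consumer's path.
\item[(b)] If he reaches a menu with top level $A$, the loss is at least $A-G(E)$.
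\item[(c)] If the loss is less than $\kappa$, he buys an $x$ with $\kappa\le t(x)\le E-\kappa$.
\end{enumerate}
Fact (a) follows from (\ref{eq:slack}) and (\ref{eq:Pi}). For (b), inequality (\ref{eq:gap}) says that the offer chosen from that menu has slack at least $A-G(E)$. For (c), write the objective in (\ref{eq:Pi}) in two ways:
\[
u(x)-c(x)+\big[t(x)-\rho(t(x))\big]\ =\ v(x)-c(x)-e(y^*)-\rho(t(x)).
\]
Both $t-\rho(t)$ and $\rho(t)$ are nondecreasing. By (\ref{eq:kappa}), the objective at $x$ is at least $\kappa$ below its value at $x^u$ if $t(x)<\kappa$. It is at least $\kappa$ below its value at $x^v$ if $t(x)>E-\kappa$.

\subsection{Solving for a Contract That Learns the Cost Function}

Fact (b) describes the difficulty facing an uninformed monopolist. A decoy that is too tempting causes a loss that no later stage can repair. The contract below approaches the right decoy from below, and it slows down as the consumer's marginal cost rises.

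Fix $n,M\ge1$ and $0\le\delta<\kappa$, and put $\varepsilon=E/n$. Suppose that there are alternatives $y_0=y^*,y_1,\dots,y_{M-1}$ whose values $\tau_i=t(y_i)$ satisfy
\begin{equation}\label{eq:variants}
0=\tau_0<\tau_1<\dots<\tau_{M-1}\le\delta .
\end{equation}

\textsc{Baits:} Let $\gamma_i=\gamma(1-i/M)$ for $0\le i\le M$. For $i<M$, \textit{bait $i$} is the offer $[y_i,r_i]$, where
\[
r_0=0,\qquad r_i-r_{i-1}=\gamma_i(\tau_i-\tau_{i-1}).
\]
Since $0<\gamma_i<1$ for $0<i<M$, the levels and the markups of the baits are strictly increasing in $i$. All of them lie in $[0,\delta]$.

\textsc{Escalating Contract:} Set $i_0=0$ and $A_0=\delta$. The consumer reaches stage $j\le n$ if he has chosen baits $i_1\le\dots\le i_{j-1}$ in the earlier stages. For this history, let
\[
A_j=\delta+\varepsilon\sum_{h=0}^{j-1}\gamma_{i_h},\qquad
B_j=\begin{cases}A_j&\text{if } j<n,\\ A_n+\delta&\text{if } j=n.\end{cases}
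\]
Let $L_j$ be the continuous function with $L_j(0)=0$ that has slope $\gamma_{i_h+1}$ on $((h-1)\varepsilon,h\varepsilon)$ for $1\le h\le j-1$ and is constant beyond $(j-1)\varepsilon$. This is the monopolist's estimate of $G$. It errs in the direction of higher profit, in the spirit of optimistic rules for bandit problems \citep{ACF02}. Choose $x_j$ to maximize $S(x)+L_j(E-t(x))$. The \textit{target} and the \textit{decoy} are
\[
\big[x_j,\ B_j-L_j(E-t(x_j))\big]\qquad\text{and}\qquad[z^*,B_j].
\]
The node at stage $j$ takes one of two forms.
\begin{itemize}
\item If the target's markup exceeds $\delta$, the node is \textit{regular}. It lists the target, the decoy, and baits $i_{j-1},\dots,M-1$, in this order. The target and the decoy are leaves. Bait $i$ leads to stage $j+1$ with $i_j=i$, or is a leaf if $j=n$.
\item Otherwise the node is \textit{closing}. It lists two leaves: first bait $i_{j-1}$, and then $x^u$ at the same markup as this bait.
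\end{itemize}

We check that these lists are the menus that the consumer perceives. Because $L_j(d)\le d$, the decoy's markup is at least the target's. At a regular node, bait $i_{j-1}$ therefore has the strictly lowest markup. At a closing node it wins the tie.\footnote{If $l>0$, this tie can be removed by raising the price of $x^u$ by any positive amount less than $(1-\gamma)(\kappa-\delta)$. Every consumer still chooses $x^u$.} By backward induction, the plan at stage $j$ is bait $i_{j-1}$. So each branch has the plan with which we labelled it, and the plan at the root is $(y^*,u(y^*))$. The contract is accepted, and the top level at a regular node is $B_j$.

\textsc{What the Choices Reveal:} Suppose that a consumer chooses bait $i=i_h$ at a regular node of stage $h<n$. We claim that
\begin{align}
G'(d)&\le\gamma_{i_h}&&\text{whenever } G(d)\ge A_h,\label{eq:up}\\
G'(d)&\ge\gamma_{i_h+1}&&\text{whenever } G(d)<A_h-\delta.\label{eq:down}
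\end{align}
Inequality (\ref{eq:up}) holds for $h=0$ because $G'\le\gamma$. If $i=i_{h-1}$, it is inherited from stage $h-1$, since $A_h\ge A_{h-1}$. If $i>i_{h-1}$, then bait $i-1$ was available, so
\[
\Phi(A_h-r_{i-1})-\Phi(A_h-r_i)\ \ge\ \tau_i-\tau_{i-1}=\frac{r_i-r_{i-1}}{\gamma_i}.
\]
By convexity, $\Phi'\ge1/\gamma_i$ on $[A_h,\infty)$, which is (\ref{eq:up}). Inequality (\ref{eq:down}) is trivial if $i=M-1$. Otherwise bait $i+1$ was available, so
\[
\Phi(A_h-r_i)-\Phi(A_h-r_{i+1})\ \le\ \frac{r_{i+1}-r_i}{\gamma_{i+1}}.
\]
By convexity, $\Phi'\le1/\gamma_{i+1}$ on $[0,A_h-\delta)$, which is (\ref{eq:down}).

\textsc{Accuracy of the Estimate:} Take any consumer who reaches stage $j$. Let $H$ be the continuous function with $H(0)=\delta$ that has slope $\gamma_{i_h}$ on $(h\varepsilon,(h+1)\varepsilon)$ for $0\le h\le j-2$ and slope $\gamma_{i_{j-1}}$ beyond $(j-1)\varepsilon$. Then $H$ is strictly increasing and $H(h\varepsilon)=A_h$ for $h\le j$; see Figure \ref{fig:estimate}. By (\ref{eq:up}), $\Phi\circ H$ has slope at least one. Hence $\Phi(H(d))\ge d$, that is,
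\begin{equation}\label{eq:GH}
G\le H .
\end{equation}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=1.4]
\draw[<->] (0,3.2) -- (0,0) -- (5.5,0);
\node[right] at (5.5,0) {\scriptsize $d$};
\draw[red] (0,0) -- (1,1) -- (2,1.607) -- (5,2.950);
\node[right] at (5,2.950) {\scriptsize $H$};
\draw[thick,domain=0:5,samples=60] plot (\x,{2*ln(1+\x/2)});
\node[right] at (5,2.506) {\scriptsize $G$};
\draw[blue] (0,0) -- (1,0.607) -- (2,1.054) -- (5,1.054);
\node[right] at (5,1.054) {\scriptsize $L_3$};
\draw[dashed,gray] (0,2.054) -- (3,2.054);
\node[left] at (0,2.054) {\scriptsize $A_3$};
\draw[<->] (3,1.054) -- (3,2.054);
\node[right] at (3,1.45) {\scriptsize $\gamma\varepsilon$};
\foreach \a in {1,2,3,5} \draw (\a,0.04) -- (\a,-0.04);
\node[below] at (1,0) {\scriptsize $\varepsilon$};
\node[below] at (2,0) {\scriptsize $2\varepsilon$};
\node[below] at (3,0) {\scriptsize $3\varepsilon$};
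\node[below] at (5,0) {\scriptsize $E$};
\end{tikzpicture}
\caption{The monopolist's bounds on $G$ at the third stage, in the limit of small $\delta$ and large $M$.}
\label{fig:estimate}
\end{center}
\end{figure}

Let $\hat G=\min\{G,H-\delta\}$. This function is Lipschitz and increasing, with $\hat G(0)=0$. By (\ref{eq:GH}) it satisfies $G-\delta\le\hat G\le G$. Consider $d\in((h-1)\varepsilon,h\varepsilon)$ with $1\le h\le j-1$. There $H'(d)=\gamma_{i_{h-1}}\ge\gamma_{i_h+1}=L_j'(d)$. If $G(d)\le H(d)-\delta$, then $G(d)<A_h-\delta$, and (\ref{eq:down}) gives $G'(d)\ge L_j'(d)$ as well. So $\hat G'(d)\ge L_j'(d)$ whichever function attains the minimum. Beyond $(j-1)\varepsilon$ the function $L_j$ is constant. It follows that $\hat G-L_j$ is nondecreasing, and therefore
\begin{equation}\label{eq:estimate}
L_j(d)\le G(d),\qquad G(E)-G(d)\ge L_j(E)-L_j(d)-\delta\qquad(0\le d\le E).
\end{equation}

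\textsc{Profit:} At a regular node, the first inequality in (\ref{eq:estimate}) shows that the target's score is at most $E$. The decoy's score is $E$ and the target is listed first, so the decoy is never chosen. At a regular node of stage $n$, every bait has gap at least $A_n=H(E)\ge G(E)$, and hence score at least $E$. There the consumer must take the target.

At a closing node, $x^u$ has the same $U$ as the bait. It has strictly higher $V$, because $t(x^u)\ge\kappa>\delta$. So the consumer takes $x^u$. The profit is at least $u(x^u)-c(x^u)\ge u(x_j)-c(x_j)$, which is at least the target's profit minus $\delta$.

Every consumer therefore stops at some stage $j$ and yields at least the profit of that stage's target minus $\delta$. By (\ref{eq:Pi}) and the second inequality in (\ref{eq:estimate}), the target's profit is
\[
\max_{x}\big[S(x)+L_j(E-t(x))\big]-B_j\ \ge\ \Pi(\varphi)-\delta-\big[B_j-L_j(E)\big].
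\]
Since $B_j\le A_j+\delta$, the loss is at most $A_j-L_j(E)+3\delta$. The consumer's choices cancel from this expression:
\[
A_j-L_j(E)=\delta+\gamma\varepsilon+\varepsilon\sum_{h=1}^{j-1}\big(\gamma_{i_h}-\gamma_{i_h+1}\big)=\delta+\gamma\varepsilon+\frac{(j-1)\varepsilon\gamma}{M}.
\]
This proves our first result.

\begin{proposition}\label{prop:upper}
Suppose that $X$ contains $M$ alternatives satisfying (\ref{eq:variants}), with $\delta<\kappa$. For every $\varphi\in\mathcal F_l$, the consumer accepts the $n$-stage escalating contract, never chooses the decoy, and yields a profit of at least
\[
\Pi(\varphi)-\frac{E}{1+l}\Big(\frac1n+\frac1M\Big)-4\delta .
\]
\end{proposition}

\subsection{Solving for Minimax Regret with Piecewise Linear Cost Functions}

We now show that the term $E/((1+l)n)$ cannot be improved. In this subsection and the next, it is enough to prove the lower bounds for $l>0$. Indeed, $\mathcal F_0$ contains every $\mathcal F_l$, so the bounds for $l=0$ follow by letting $l$ tend to zero.

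Fix any $n$-stage contract and let $R\ge0$ be its worst-case loss. Follow the \textit{linear consumer}, whose cost is $lb$ and for whom $G(d)=\gamma d$. He faces $m\le n$ menus, with top levels $T_1,\dots,T_m$, and ends with an offer $[x,r]$. Put $t=t(x)$, $w_0=0$ and $w_j=\max\{w_{j-1},T_j\}$. We compare him with the \textit{kinked consumers}
\[
\varphi_{k,w}(b)=lb+(k-l)\max\{b-w,0\},\qquad k>l,\quad w\ge0,
\]
for whom $G_{k,w}(d)\to\min\{\gamma d,w\}$ as $k\to\infty$. Suppose that the linear consumer chooses an offer with gap at most $w$. Adding the kink leaves the score of this offer unchanged and lowers no other score. So the kinked consumer chooses the same branch.

\textsc{Speed of Escalation:} Plans on the path have nonnegative levels, so the gap chosen by the linear consumer at stage $h$ is at most $T_h$. A consumer with a kink at $w_{j-1}$ therefore follows him to stage $j$. Fact (b) gives $R\ge T_j-G_{k,w_{j-1}}(E)$. Letting $k\to\infty$, we obtain $T_j\le w_{j-1}+R$. Hence $w_j\le w_{j-1}+R$, and
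\[
w_{m-1}\le(n-1)R .
\]

\textsc{The Last Stage:} By (\ref{eq:gap}), the last gap chosen by the linear consumer is at most $\gamma(E-t)$. His slack is nonnegative, so $r\ge\gamma t$. Let
\[
w=\max\{(n-1)R,\ \gamma(E-t)\}.
\]
A consumer with a kink at $w$ follows him all the way to $[x,r]$. By fact (a), letting $k\to\infty$,
\[
R\ \ge\ r-\min\{\gamma E,w\}+\gamma(E-t)\ \ge\ \gamma E-w\ =\ \min\{\gamma E-(n-1)R,\ \gamma t\}.
\]
Thus $R\ge\gamma E/n$ or $R\ge\gamma t$. Fact (c), applied to the linear consumer, says that $R\ge\kappa$ or $t\ge\kappa$. In all cases $R\ge\gamma\min\{E/n,\kappa\}$.

\subsubsection{Minimax Regret}
Suppose that $y^*$ is not an isolated point of $X$. Since it is the unique minimizer of the continuous function $e$, the function $t$ takes arbitrarily small positive values. Then (\ref{eq:variants}) can be met for every $M$ and every $\delta>0$, and Proposition \ref{prop:upper} gives $R_n\le\gamma E/n$. Combining the two bounds, we have proved the following.

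\begin{proposition}\label{prop:exact}
\begin{enumerate}
\item For every $n$, we have $R_n\ge\min\{E/n,\kappa\}/(1+l)$.
\item If $y^*$ is not isolated in $X$, then $R_n\le E/((1+l)n)$ for every $n$, and
\[
R_n=\frac{e(z^*)-e(y^*)}{(1+l)\,n}\qquad\text{for every } n\ge E/\kappa .
\]
Escalating contracts approach this value.
\item Both statements remain true if $\mathcal F_l$ is replaced by its piecewise linear members with at most one kink.
\end{enumerate}
\end{proposition}

Production costs and the efficient alternatives enter part (2) only through the threshold $E/\kappa$. By part (3), in this range of $n$ it is worth nothing in the worst case to learn that the cost function is piecewise linear with one kink. The monopolist must move slowly in any event, because a sharp kink may lie just ahead. The stages spent guarding against a kink are enough to learn any convex function.

\subsection{Bounding Regret When the Bait Has Few Variants}

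By (\ref{eq:mono}), a consumer who has moved to an alternative with higher excess temptation never moves back. Measurements therefore use up the product line. We now show that additional stages cannot make up for this.

Fix a contract with any number of stages and worst-case loss $R$. Until further notice, suppose that
\begin{equation}\label{eq:small}
R<\frac{\gamma\kappa^2}{32E}.
\end{equation}
Follow the consumer with $\Phi(b)=E\big(\exp(b/(\gamma E))-1\big)$, so that $G(d)=\gamma E\ln(1+d/E)$. His cost function belongs to $\mathcal F_l$, and $\Phi''\ge1/(\gamma^2E)$. Moreover,
\[
G'\ge\frac\gamma2\ \text{ and }\ -G''\ge\frac{\gamma}{4E}\ \text{ on }[0,E],\qquad -G''\ge\frac{\gamma}{9E}\ \text{ on }[0,2E].
\]
Since $R<\kappa$, fact (c) and (\ref{eq:mono}) show that all his plans have $t\le E-\kappa$ and that the last one has $t\ge\kappa$. Fix $\theta\in(0,\kappa]$. Let $[x,r]$ be his first plan with $t(x)\ge\theta$, and consider only the choices that lead him to it.

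\textsc{Untested Intervals:} In the notation of (\ref{eq:slack}), call one of these choices a \textit{move} if $b'<b$, and call $[D',D]$ its \textit{interval}. When $D'+\xi\le\kappa/2$, the integrand in (\ref{eq:slack}) is at least $G'(\kappa/2)-G'(\kappa)\ge\gamma\kappa/(8E)$. Let $\mu$ be the length of the part of $(0,\kappa/2)$ that is covered by the intervals of the moves. Summing (\ref{eq:slack}) over the moves and using fact (a), we get
\begin{equation}\label{eq:mu}
\mu\le\frac{8ER}{\gamma\kappa}<\frac\kappa4 .
\end{equation}
The rest of $(0,\kappa/2)$ consists of $Q\ge1$ maximal open intervals, which we call \textit{holes}. Their lengths $\lambda_1,\dots,\lambda_Q$ add up to at least $\kappa/4$. Between any two consecutive holes lies the whole interval of some move.

\textsc{A Second Consumer:} We lower the marginal cost in the holes. Define a continuous function $\psi$ with $\psi(0)=0$ as follows. For each hole $(d_1,d_2)$, set
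\[
\psi'(b)=\Phi'(b)-\Phi'(G(d_1))\qquad\text{for } G(d_1)<b<G(d_2),
\]
and set $\psi'=0$ elsewhere. The slope of $\tilde\Phi=\Phi-\psi$ is nondecreasing and at least $1+l$, so $\tilde\Phi$ describes a second consumer in $\mathcal F_l$. The function $\psi$ is nondecreasing. Beyond $G(\kappa/2)$ it equals a constant $\psi_0\le\kappa/2$. By the bounds on $\Phi''$ and $G'$ and the Cauchy--Schwarz inequality,
\[
\psi_0\ \ge\ \sum_{q=1}^Q\frac{1}{2\gamma^2E}\Big(\frac{\gamma\lambda_q}{2}\Big)^2\ \ge\ \frac{\kappa^2}{128EQ}.
\]

The second consumer also arrives at the plan $[x,r]$. To see this, take one of the choices under consideration, where the plan has gap $b$ and the first consumer chooses gap $b'$. Either $b'=b$ or $[D',D]$ meets no hole, so $\psi(b')=\psi(b)$. Passing from $\Phi$ to $\tilde\Phi$ thus lowers the score of the chosen offer by $\psi(b)$. It lowers the score of any offer with gap at most $b$ by no more than that. An offer with gap above $b$ has lower $V$ and no higher $U$ than the plan, so no consumer chooses it. As ties are resolved by a fixed order, the choice is unchanged.

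Let $\tilde G$ and $\tilde\rho$ be the second consumer's versions of $G$ and $\rho$. For $d\ge\kappa/2$ we have $\tilde G(d)=G(d+\psi_0)$. Put $t=t(x)$, so that $t\ge\theta$ and $E-t\ge\kappa$. The first consumer's slack is nonnegative, so $r\ge\rho(t)$. Fact (a), applied to the second consumer, gives
\begin{equation}\label{eq:holes}
R\ \ge\ \rho(t)-\tilde\rho(t)=\int_{E-t}^{E}\big[G'(\xi)-G'(\xi+\psi_0)\big]\,d\xi\ \ge\ \frac{\gamma\theta\psi_0}{9E}\ \ge\ \frac{\gamma\theta\kappa^2}{1152E^2Q}.
\end{equation}
It remains to count the holes.

\textsc{Isolated Bait:} If $y^*$ is isolated, then $\tau=\min_{x\ne y^*}t(x)$ is positive. Take $\theta=\min\{\tau,\kappa\}$. By (\ref{eq:mono}) every move strictly raises $t$, so there is at most one move, and $Q\le2$. Then (\ref{eq:holes}) gives $R\ge\gamma\theta\kappa^2/(2304E^2)$. This bound also holds when (\ref{eq:small}) fails.

\textsc{Evenly Spaced Alternatives:} Suppose that the values of $t$ are $0,E/N,2E/N,\dots,E$. Take $\theta=\kappa$. The interval of a move has length $D-D'\ge t'-t\ge E/N$. Hence $(Q-1)E/N\le\mu$, and (\ref{eq:mu}) gives $Q\le1+8NR/(\gamma\kappa)$. Substituting in (\ref{eq:holes}),
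\[
R+\frac{8NR^2}{\gamma\kappa}\ \ge\ \frac{\gamma\kappa^3}{1152E^2}.
\]
One of the two terms on the left is at least half of the right side. So $R\ge\gamma\kappa^3/(2304E^2)$ or $R\ge\gamma\kappa^2/(136E\sqrt N)$. In both cases $R\ge\gamma\kappa^3/(2304E^2\sqrt N)$, and this again holds when (\ref{eq:small}) fails.

For a matching upper bound, apply Proposition \ref{prop:upper} with $M=\lceil\sqrt N\rceil$ and $\delta=(M-1)E/N<E/\sqrt N$. If $N\ge(E/\kappa)^2$, then $\delta<\kappa$ and we get $R_n\le\gamma E/n+5E/\sqrt N$. Together with Proposition \ref{prop:exact}, these bounds establish our last result.

\begin{proposition}\label{prop:variety}
\begin{enumerate}
\item $R_n\to0$ as $n\to\infty$ if and only if $y^*$ is not isolated in $X$. If it is isolated and $\tau=\min_{x\ne y^*}t(x)$, then for every $n$,
\[
R_n\ge\frac{\kappa^2\min\{\tau,\kappa\}}{2304(1+l)E^2}.
\]
\item Suppose that $e$ takes exactly $N+1$ evenly spaced values. If $n\ge E/\kappa$ and $N\ge(E/\kappa)^2$, then
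\[
\frac{1}{1+l}\max\Big\{\frac En,\ \frac{\kappa^3}{2304E^2\sqrt N}\Big\}\ \le\ R_n\ \le\ \frac{E}{(1+l)n}+\frac{5E}{\sqrt N}.
\]
\end{enumerate}
\end{proposition}

We close by considering how the two parties fare as stages and products are added. For given $l$, $E$ and $\kappa$, regret on an evenly spaced line falls at the rate $1/n$ until $n$ is of order $\sqrt N$. Beyond that point, further stages improve it by at most a constant factor. The square root comes from a trade-off. Using $M$ baits measures the marginal cost to a precision of order $1/M$. But it also moves the consumer a distance of order $M/N$ along the product line while the decoy is still too weak to make him pay fully for the move.

When the bait has arbitrarily close variants, the consumer gains almost nothing from the monopolist's ignorance. The slack of his final offer is the amount by which its price falls short of the informed monopolist's price for the same product. By fact (a), this discount is at most the loss, which escalating contracts make uniformly small. The variants that make this possible are never sold, so their production costs play no role in Proposition \ref{prop:upper}.

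These conclusions depend on the way we have extended the model to several stages. The cost function is the same at every stage, the consumer remains naive after he has departed from a plan, and offers that he expects to turn down later do not tempt him now. We have not treated the depletion of willpower across stages, or temptation by future opportunities as in \citet{N07}.

\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2026)]{AZZ26}
D.~S. Ahn, Mengxi Zhang, and Mu Zhang. Mechanism design beyond expected utility: Dynamic (in)consistency and full surplus extraction. arXiv:2612.38125, 2026.

\bibitem[Auer et~al.(2002)]{ACF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \textit{Machine Learning}, 47:235--256, 2002.

\bibitem[Bergemann and Schlag(2008)]{BS08}
D.~Bergemann and K.~H. Schlag. Pricing without priors. \textit{Journal of the European Economic Association}, 6:560--569, 2008.

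\bibitem[Eliaz and Spiegler(2006)]{ES06}
K.~Eliaz and R.~Spiegler. Contracting with diversely naive agents. \textit{Review of Economic Studies}, 73:689--714, 2006.

\bibitem[Esteban and Miyagawa(2006)]{EM06}
S.~Esteban and E.~Miyagawa. Optimal menu of menus with self-control preferences. Working paper, 2006.

\bibitem[Esteban et~al.(2007)]{EMS07}
S.~Esteban, E.~Miyagawa, and M.~Shum. Nonlinear pricing with self-control preferences. \textit{Journal of Economic Theory}, 135:306--338, 2007.

\bibitem[Fudenberg and Levine(2006)]{FL06}
D.~Fudenberg and D.~K. Levine. A dual-self model of impulse control. \textit{American Economic Review}, 96:1449--1476, 2006.

\bibitem[Galperti(2015)]{G15}
S.~Galperti. Commitment, flexibility, and optimal screening of time inconsistency. \textit{Econometrica}, 83:1425--1465, 2015.

\bibitem[Gul and Pesendorfer(2001)]{GP01}
F.~Gul and W.~Pesendorfer. Temptation and self-control. \textit{Econometrica}, 69:1403--1435, 2001.

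\bibitem[Masatlioglu et~al.(2019)]{MNO19}
Y.~Masatlioglu, D.~Nakajima, and E.~Ozdenoren. Contract design with costly convex self-control. arXiv:1907.07628, 2019.

\bibitem[Masatlioglu et~al.(2020)]{MNO20}
Y.~Masatlioglu, D.~Nakajima, and E.~Ozdenoren. Willpower and compromise effect. \textit{Theoretical Economics}, 15:279--317, 2020.

\bibitem[Noor(2007)]{N07}
J.~Noor. Commitment and self-control. \textit{Journal of Economic Theory}, 135:1--34, 2007.

\bibitem[Noor and Takeoka(2010)]{NT10}
J.~Noor and N.~Takeoka. Uphill self-control. \textit{Theoretical Economics}, 5:127--158, 2010.

\bibitem[O'Donoghue and Rabin(1999)]{OR99}
T.~O'Donoghue and M.~Rabin. Doing it now or later. \textit{American Economic Review}, 89:103--124, 1999.

\bibitem[Ostrizek and Shishkin(2023)]{OS23}
F.~Ostrizek and D.~Shishkin. Screening with frames: Implementation in extensive form. \textit{Journal of the European Economic Association}, 21, 2023.

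\bibitem[Zhang and Zhang(2026)]{ZZ26}
Mengxi Zhang and Mu Zhang. A note on robust full-surplus extraction with non-expected-utility buyers. arXiv:2612.32731, 2026.

\end{thebibliography}

\end{document}
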